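\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}

\begin{document}

\title{Short Proofs of Tight Bounds for Accessibility Ranges on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a mechanism design problem of Chan, Lin, Wang and Xie. A facility has a fixed position on the real line, $n\ge2$ agents report their locations, and a planner chooses an interval of bounded length in which travel is free. We give short, self-contained proofs of all their approximation bounds for the social cost and the maximum cost. Their optimal group strategyproof mechanism turns out to be a truncated median of $2n$ points, and one shifting lemma gives all three guarantees of their strong group strategyproof mechanism. Our lower bounds treat deterministic and randomized mechanisms together, and they close the remaining gaps. Even with randomization (costs being measured in expectation), the best ratio is $n-1$ for the social cost under strong group strategyproofness, and $2$ for the maximum cost under strategyproofness.
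\end{abstract}

\section{Introduction}

Facility location is the standard example of approximate mechanism design without money \cite{PT}. Agents report points on a line, and a planner wants a rule that serves them well and gives them no reason to lie. When the facility already exists and cannot be moved, the planner can still decide where to help people travel to it.

\paragraph{Accessibility Ranges.}
Chan, Lin, Wang and Xie \cite{CLWX} model such help by an \emph{accessibility range}, an interval of length at most $d$ such as the stretch served by a free shuttle. Each agent pays for the part of her trip that lies outside the range. They study strategyproof (SP), group strategyproof (GSP) and strong group strategyproof (SGSP) mechanisms. Their main result is that the social cost can be minimized exactly by a GSP mechanism, that SGSP forces a ratio linear in the number $n$ of agents, and that the best deterministic ratio for the maximum cost is $2$ under all three notions.

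\paragraph{Our Contributions.}
We reprove this result in full, for the same mechanisms and without using any earlier lemma. All eight theorems of \cite{CLWX} are covered; see Table~\ref{tab:summary}.

\begin{itemize}
\item For the social cost, we replace each agent by two points. The optimal mechanism of \cite{CLWX} then becomes a median, and its optimality follows from that of medians. This removes the case-by-case comparison of sums in the original proof.

\item For the maximum cost, we shift the mechanism's range to an optimal one and charge the length of the shift to the leftmost agent. No formula for the optimum is needed. The same shift gives SGSP and the ratio $n-1$ for the social cost.

\item Two short arguments replace the four lower-bound proofs of \cite{CLWX}, and both give more. Under SGSP we get $n/2$ for the social cost in place of $(n+2)/4$. Under SP we get $2$ for the expected maximum cost in place of $3/2$. One further argument, which is not needed to recover \cite{CLWX}, raises $n/2$ to the tight value $n-1$.
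\end{itemize}

\begin{table}[ht]
\caption{Approximation ratios for $n\ge2$. The upper bounds are deterministic.}\label{tab:summary}
\centering
\medskip
\begin{tabular}{llcccc}
\toprule
 & & Upper bound & \multicolumn{2}{c}{Lower bound in \cite{CLWX}} & Lower bound here\\
Objective & Class & (\cite{CLWX} and here) & det. & rand. & det.\ and rand.\\
\midrule
Social cost & SP, GSP & $1$ & $1$ & $1$ & $1$\\
Social cost & SGSP & $n-1$ & $\frac{n+2}4$ & $\frac{n+2}4$ & $n-1$\\
Maximum cost & SP, GSP, SGSP & $2$ & $2$ & $\frac32$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:social} and~\ref{sec:max} prove the upper bounds for the two objectives, and Section~\ref{sec:lower} proves the lower bounds.

\paragraph{Related Work.}
The closest work is \cite{CLWX}, and we know of no other proofs of its results. The model and all the mechanisms below are due to its authors. So are the reduction to full-length ranges containing the facility and the incentive arguments for the leftmost-agent mechanisms, which we only condense. Agents placed at the facility, who can join a coalition at no cost, already appear in their randomized social cost bound.

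The incentive argument for a median is classical \cite{M80,PT}. After the reduction, preferences are single-plateaued, a domain in which median-type rules were studied by Moulin \cite{M84} and Berga \cite{B}. Writing the distance to an interval through the distances to its endpoints is folklore. Our use of a third agent in Theorem~\ref{thm:tight} was suggested by Chan, Lin and Wang \cite[Section 6]{CLW}, who use three-agent profiles to constrain randomized SGSP mechanisms in ordinary facility location.

Related models, with different cost functions, include shortcut edges to a prelocated facility \cite{CW,CFLW}, bridges between regions with prelocated facilities \cite{QWLFL}, and truthful interval covering \cite{DFV}.

\section{Preliminaries}\label{sec:model}

Fix $n\ge2$ and $d>0$. The facility is at $0$, and the agents' locations form a profile $\x=(x_1,\dots,x_n)\in\mathbb R^n$. A \emph{range} is an interval $I=[a,b]$ with $0\le b-a\le d$. The cost $c(x,I)$ of an agent at $x$ is the length of the part of the segment between $0$ and $x$ that $I$ does not cover. The \emph{social cost} and the \emph{maximum cost} are
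\[
\SC(\x,I)=\sum_i c(x_i,I),\qquad \MC(\x,I)=\max_i c(x_i,I).
\]
A deterministic mechanism $f$ assigns a range $f(\x)$ to each profile. A randomized mechanism assigns a distribution over ranges, and then $c$, $\SC$ and $\MC$ denote expectations. In particular, $\MC$ is the expectation of the maximum, as in \cite{CLWX}.

A group of agents \emph{deviates} by submitting arbitrary reports, some of which may be true, while all other reports stay fixed. A mechanism is \emph{SP} if no single agent can lower her cost by deviating. It is \emph{GSP} if no nonempty group can lower the cost of every member. It is \emph{SGSP} if no group can lower the cost of some member without raising that of another. Thus SGSP implies GSP, which implies SP.

For $T\in\{\SC,\MC\}$, write $\OPT=\min_I T(\x,I)$. A mechanism is an \emph{$r$-approximation} for $T$ if $T(\x,f(\x))\le r\cdot\OPT$ on every profile.

For $t\in[-d,0]$, let $I_t=[t,t+d]$. These ranges suffice for both objectives.

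\begin{lemma}\label{lem:reduce}
For every range $I$ there is $t\in[-d,0]$ such that $c(x,I_t)\le c(x,I)$ for all $x\in\mathbb R$.
\end{lemma}
\begin{proof}
Let $-t$ be the length of $I\cap(-\infty,0]$. Then $I$ covers at most $\min(-x,-t)$ of the trip from $x\le0$, and at most $\min(x,t+d)$ of the trip from $x\ge0$. The range $I_t$ covers exactly these amounts.
\end{proof}

Since $0\in I_t$, the cost under $I_t$ is the distance to $I_t$. With $z^+=\max(z,0)=(|z|+z)/2$, this reads
\begin{equation}\label{eq:cost}
c(x,I_t)=(t-x)^++(x-d-t)^+=\frac{|t-x|+|t-(x-d)|-d}{2}.
\end{equation}
Finally, let $\clip(z)$ be the point of $[-d,0]$ nearest to $z$. This map is nondecreasing, and
\begin{equation}\label{eq:clip}
\clip(z)<0\ \Longrightarrow\ z\le\clip(z),\qquad\quad
\clip(z)>-d\ \Longrightarrow\ z\ge\clip(z).
\end{equation}

\section{The Social Cost}\label{sec:social}

We first treat the optimal GSP mechanism and then the SGSP mechanism.

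\subsection{GSP Mechanisms}

By \eqref{eq:cost}, an agent at $x_i$ acts on $t$ like two ordinary facility location agents, at $x_i-d$ and $x_i$. We call these her two \emph{points}.

\begin{mechanism}\label{mec:median}
Let $m$ be the $n$-th smallest of the $2n$ points, counted with multiplicity. Return $I_t$ with $t=\clip(m)$.
\end{mechanism}

This is Mechanism~1 of \cite{CLWX}, which uses $t=\clip(\inf D)$ for the set $D$ of all $y$ with $|\{i:x_i\le y\}|\ge|\{i:x_i\ge y+d\}|$. Indeed, that condition says $|\{i:x_i\le y\}|+|\{i:x_i-d<y\}|\ge n$. It holds for $y>m$ and fails for $y<m$, so $\inf D=m$.

\begin{theorem}\label{thm:median}
Mechanism~\ref{mec:median} minimizes the social cost and is GSP.
\end{theorem}
\begin{proof}
By \eqref{eq:cost}, $2\,\SC(\x,I_s)+nd$ is the sum of the distances from $s$ to the $2n$ points. This sum is convex in $s$ and is minimized over $\mathbb R$ at the median $m$, hence over $[-d,0]$ at $t=\clip(m)$. By Lemma~\ref{lem:reduce}, $I_t$ is optimal.

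Suppose that a group changes the output to $I_s$ and every member gains. If $s>t$, then each member has $x_i-d>t\ge m$, by \eqref{eq:cost} and \eqref{eq:clip}. So the $n$ smallest points belong to non-members, and the deviation cannot increase $m$. This contradicts $s>t$. If $s<t$, then likewise each member has $x_i<t\le m$. So the $n+1$ largest points belong to non-members, and the deviation cannot decrease $m$. This contradicts $s<t$.
\end{proof}

\subsection{SGSP Mechanisms}

Let $\ell$ be a leftmost agent. Mechanism~2 of \cite{CLWX} can be written as follows.

\begin{mechanism}\label{mec:left}
Return $I_t$ with $t=\clip(x_\ell)$.
\end{mechanism}

All its guarantees come from the effect of shifting its output.

\begin{lemma}\label{lem:shift}
Let $t=\clip(x_\ell)$ and $s\in[-d,0]$, and replace $I_t$ by $I_s$. If $s\le t$, no agent gains. If $s>t$, agent $\ell$ loses exactly $s-t$, and each other agent gains at most $s-t$.
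\end{lemma}
\begin{proof}
If $s<t$, then $x_\ell\ge t$ by \eqref{eq:clip}. No agent lies to the left of $I_t$, so a shift to the left brings it closer to nobody. If $s>t$, then $x_\ell\le t$ by \eqref{eq:clip}, so the cost of $\ell$ rises from $t-x_\ell$ to $s-x_\ell$. A shift by $s-t$ changes the distance from any point to the interval by at most $s-t$.
\end{proof}

\begin{theorem}\label{thm:left}
Mechanism~\ref{mec:left} is SGSP, and it is an $(n-1)$-approximation for the social cost.
\end{theorem}
\begin{proof}
Suppose that a deviation produces $I_s$ and somebody gains. Then $s>t$ by Lemma~\ref{lem:shift}. So the smallest report has increased, and $\ell$ belongs to the group. But $\ell$ loses. This proves SGSP.

Now let $I_s$ be optimal. If $s\le t$, then $I_t$ is optimal too. Otherwise Lemma~\ref{lem:shift} gives $s-t\le c(x_\ell,I_s)\le\OPT$ and
\[
\SC(\x,I_t)\le\OPT-(s-t)+(n-1)(s-t)\le(n-1)\,\OPT.\qedhere
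\]
\end{proof}

\section{The Maximum Cost}\label{sec:max}

Since Mechanism~\ref{mec:left} is SGSP, the next theorem gives the upper bound for all three incentive notions.

\begin{theorem}\label{thm:max}
The maximum cost of Mechanism~\ref{mec:left} is at most twice the optimum.
\end{theorem}
\begin{proof}
Let $I_s$ be optimal. If $s\le t$, then $I_t$ is optimal too. Otherwise Lemma~\ref{lem:shift} gives $s-t\le c(x_\ell,I_s)\le\OPT$ and $\MC(\x,I_t)\le\OPT+(s-t)\le2\,\OPT$.
\end{proof}

Theorem~4 of \cite{CLWX} states that the variant returning $[u,u+d]$ with $u=\min(x_\ell,0)$ is also a GSP $2$-approximation. Table~\ref{tab:summary} does not need this, but it follows quickly. The variant differs from Mechanism~\ref{mec:left} only if $x_\ell<-d$. In that case, under either mechanism, the agents to the right of $0$ pay in full and the largest cost on the left is $-x_\ell-d$. So the maximum costs agree. For GSP, agent $\ell$ already has her least possible cost $(|x_\ell|-d)^+$, so she is in no group whose members all gain. Without her, a group can only shift the range to the left. This covers no new point of $[u,\infty)$, which contains every trip.

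\section{Inapproximability Results for Randomized Mechanisms}\label{sec:lower}

All mechanisms in this section may be randomized, so deterministic ones are included. The segment $[-d,v]$ has length $d+v$, and a range covers at most $d$ of it. Hence
\begin{equation}\label{eq:pair}
c(-d,I)+c(v,I)\ge v\qquad\text{for all } v\ge0,
\end{equation}
and the same holds in expectation.

\subsection{The Social Cost}

Under SGSP, an agent can use the reports of everybody who lives at the facility.

\begin{lemma}\label{lem:free}
Let $f$ be SGSP and let $i$ be an agent. If $y_j=x_j$ for every $j\ne i$ with $x_j\ne0$, then $c(x_i,f(\x))\le c(x_i,f(\y))$.
\end{lemma}
\begin{proof}
Otherwise, at profile $\x$, agent $i$ and the agents at $0$ deviate to $\y$. Agent $i$ gains, and the others still pay $0$.
\end{proof}

Since $n/2\ge(n+2)/4$, the next theorem contains Theorems~3 and~7 of \cite{CLWX}.

\begin{theorem}\label{thm:half}
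If a randomized SGSP mechanism $f$ is an $r$-approximation for the social cost, then $r\ge n/2$.
\end{theorem}
\begin{proof}
At $(-d,d,0,\dots,0)$, agents $1$ and $2$ pay at least $d$ in total by \eqref{eq:pair}, so one of them pays at least $d/2$. Move agents $3,\dots,n$ to her location. By Lemma~\ref{lem:free}, neither agent $1$ nor agent $2$ pays less than before, so the social cost is at least $d+(n-2)d/2=nd/2$. The range joining her location to $0$ has social cost $d$.
\end{proof}

The same lemma also gives the exact ratio, matching Theorem~\ref{thm:left}.

\begin{theorem}\label{thm:tight}
If a randomized SGSP mechanism $f$ is an $r$-approximation for the social cost, then $r\ge n-1$.
\end{theorem}
\begin{proof}
We may assume $n\ge3$ and $r<\infty$. At $\x=(-d,d,0,\dots,0)$, write the cost of agent $2$ as $d-v$ with $v\in[0,d]$. By \eqref{eq:pair}, agent $1$ pays at least $v$. If $v=0$, then by Lemma~\ref{lem:free} the profile $(-d,d,\dots,d)$ has $n-1$ agents who pay $d$, while $[0,d]$ has social cost $d$, and we are done. So let $v>0$.

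At $\y=(-d,d,v,0,\dots,0)$, agents $1$ and $2$ still pay at least $v$ and $d-v$, by Lemma~\ref{lem:free}. The group of all agents can obtain the range $[v-d,v]$ with probability one by reporting $(v-d,v,0,\dots,0)$, because it is the only range of social cost $0$ for that profile and $r<\infty$. Agents $1$ and $2$ would then pay $v$ and $d-v$, and the others would pay $0$. Nobody would lose, so by SGSP agent $3$ cannot gain. Thus $c(v,f(\y))=0$.

At $\z=(-d,v,0,\dots,0)$, Lemma~\ref{lem:free} for agent $2$ gives $c(v,f(\z))\le c(v,f(\y))=0$. Hence $c(-d,f(\z))\ge v$ by \eqref{eq:pair}. By Lemma~\ref{lem:free} for agent $1$, the profile $(-d,v,-d,\dots,-d)$ has $n-1$ agents who pay at least $v$, while $[-d,0]$ has social cost $v$.
\end{proof}

\subsection{The Maximum Cost}

An agent just to the right of $0$ can pretend to live farther out, since a range that overshoots her costs her nothing. This one deviation gives a bound that matches Theorem~\ref{thm:max} and contains Theorems~5 and~8 of \cite{CLWX}.

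\begin{theorem}\label{thm:two}
If a randomized SP mechanism $f$ is an $r$-approximation for the maximum cost, then $r\ge2$.
\end{theorem}
\begin{proof}
For $v\in(0,d/2]$, let $\x^v=(-d,v,0,\dots,0)$. The range $[v/2-d,v/2]$ has maximum cost $v/2$ on this profile. Let $\Pr_v$ denote probability over $[a,b]\sim f(\x^v)$, and put
\[
p=\sup_{0<v\le d/2}\Pr\nolimits_v[a\le0<b].
\]
Every range $I=[a,b]$ satisfies
\[
\MC(\x^v,I)+c(v,I)\ \ge\
\begin{cases}
v&\text{if } a\le0<b,\\
2v&\text{otherwise.}
\end{cases}
\]
The first line follows from \eqref{eq:pair}. For the second, if $b\le0$ then both terms are at least $v$, and if $a>0$ then agent $1$ pays $d\ge2v$. Taking expectations,
\[
\frac{rv}{2}+c(v,f(\x^v))\ \ge\ (2-p)\,v.
\]
Agent $2$ could report any $u\in(0,d/2]$ instead of $v$. She never pays more than $v$, and she pays nothing when the range contains $[0,v]$. So SP gives
\[
c(v,f(\x^v))\ \le\ c(v,f(\x^u))\ \le\ \bigl(1-\Pr\nolimits_u[a\le0,\ b\ge v]\bigr)\,v.
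\]
Combining the last two displays,
\[
\frac r2\ \ge\ 1-p+\Pr\nolimits_u[a\le0,\ b\ge v].
\]
As $v\downarrow0$ with $u$ fixed, the last term tends to $\Pr_u[a\le0<b]$. Taking the supremum over $u$ gives $r/2\ge1-p+p=1$.
\end{proof}

\section{Conclusion}

The upper bounds of \cite{CLWX} rest on a median of $2n$ points and on one shift of an interval. The lower bounds rest on inequality \eqref{eq:pair} and on agents at or near the facility. Together they determine, for every $n\ge2$, the best ratio for both objectives under SP, GSP and SGSP, and randomization improves none of these six ratios. In ordinary facility location on a line, by contrast, randomization lowers the SP ratio for the maximum cost from $2$ to $3/2$ \cite{PT}.

\end{document}
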